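\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,parskip}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\TARSKI}{\mathit{TARSKI}}
\newcommand{\LEAST}{\mathit{LEAST}}

\title{Round--Query Tradeoffs for Finding a Tarski Fixed Point\\ on the Boolean Hypercube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By the Knaster--Tarski theorem, a monotone function $f:\{0,1\}^k\to\{0,1\}^k$ always has a fixed point. Iterating $f$ finds the least one with $k$ queries, and Br\^anzei, Phillips, and Recker showed that $\Omega(k)$ queries are needed to find any one. We ask whether the queries have to be made one after another. In our model an algorithm submits $p$ queries per round, and computation between rounds is free.

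For every fixed $\eps>0$ and $k^{1+\eps}\le p\le 2^k$, we prove that finding a fixed point takes $\Theta(k/\log p)$ rounds. For $k\le p\le 2^k$, we prove that finding the \emph{least} fixed point takes $\Theta\bigl(\frac{k}{\log p}\log\frac{2k}{\log p}\bigr)$ rounds. Both characterizations hold for deterministic, randomized, and quantum algorithms. Thus the two problems have the same query complexity up to a constant factor, but parallelism separates them: with polynomially many queries a fixed point can be found in $O(k/\log k)$ rounds, while the least one still requires $\Omega(k)$ rounds.
\end{abstract}

\section{Introduction}

The Knaster--Tarski theorem says that the fixed points of a monotone map from a complete lattice to itself form a nonempty complete lattice \cite{Tar55}. In particular, there is a least fixed point. The theorem was first proved for the lattice of subsets of a set \cite{Kna28}, which is the case studied here. Some of its applications, such as program semantics, call for the least fixed point. In others, such as finding an equilibrium of a supermodular game, any fixed point will do \cite{EPRY20}.

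Formally, order the grid $\{0,\ldots,n-1\}^k$ coordinatewise, and call a map $f$ from the grid to itself monotone if $f(u)\le f(v)$ whenever $u\le v$. In the problem $\TARSKI(n,k)$, a query at $v$ returns $f(v)$ and the goal is to output a fixed point of $f$. For $n=2$ the grid is the Boolean hypercube, whose vertices we identify with the subsets of $[k]=\{1,\ldots,k\}$. We write $\LEAST(k)$ for the problem of finding the least fixed point on the hypercube.

The path-following method evaluates $f(\emptyset),f(f(\emptyset)),\ldots$ and solves both $\TARSKI(2,k)$ and $\LEAST(k)$ with at most $k$ queries. Br\^anzei, Phillips, and Recker \cite{BPR24} proved that this is optimal up to a constant factor. Their hard function has a hidden fixed point $a$, and it corrects the first coordinate of the query that is below $a$ and the first one that is above $a$.

The two matching bounds differ in one respect. Path-following waits for each answer before choosing the next query, whereas the hard functions can be solved without waiting at all. If the query is $[k]\setminus\{i\}$, then the $i$-th coordinate of the answer is $a_i$, so one batch of $k$ queries reveals $a$. This suggests the following question:
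\begin{quote}
\emph{How many rounds of parallel queries are needed to find a Tarski fixed point on the hypercube? Is path-following still optimal?}
\end{quote}
The direct way to parallelize path-following is to query in advance all the ways of adding up to $s$ elements to the current set. This takes about $\binom{k}{s}$ queries, so with polynomially many queries it saves only a constant factor. We show that this method is optimal for the least fixed point, but that an arbitrary fixed point can be found asymptotically faster.

\subsection{Our Contributions}

Throughout, $k\ge2$ and logarithms are in base $2$.

\begin{definition}[Round complexity]
A \emph{$p$-parallel} algorithm submits at most $p$ queries in each round, chosen using the answers from earlier rounds. Its other computation is unrestricted. The $p$-parallel round complexity of a problem is the smallest number of rounds that such an algorithm needs on its worst input.

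Randomized and quantum algorithms must succeed with probability at least $9/10$ on each input. For randomized algorithms we count expected rounds. A quantum round is one application of $O_f^{\otimes p}$, where $O_f|v,y\rangle=|v,y\oplus f(v)\rangle$.
\end{definition}

Our main result determines the round complexity once $p$ is polynomially larger than $k$.

\begin{theorem}\label{thm:main}
Fix $\eps>0$. For $k^{1+\eps}\le p\le 2^k$, the deterministic, randomized, and quantum $p$-parallel round complexities of $\TARSKI(2,k)$ are all $\Theta(k/\log p)$. The implied constants depend only on $\eps$.
\end{theorem}

The principal ingredient is a new algorithm, which uses $o(k)$ rounds as soon as $p=\omega(k)$.

\begin{theorem}\label{thm:alg}
For every integer $s\ge1$, a deterministic algorithm solves $\TARSKI(2,k)$ in at most $3k/s+1$ rounds with at most $4^sk$ queries per round.
\end{theorem}

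The algorithm does not try to identify the next steps of the path from $\emptyset$, or of the dual path from $[k]$. It only \emph{separates} the two paths: it computes a set that contains the first $i$ elements added by the former and none of the first $j$ elements removed by the latter. Two such sets, with parameters $(i,j+s)$ and $(i+s,j)$, can be merged in one round into a set with parameters $(i+s,j+s)$. This lets us fill a table of separators, one antidiagonal per round. The last entry of the table halves the dimension.

No such shortcut exists for the least fixed point.

\begin{theorem}\label{thm:least}
For $k\le p\le 2^k$, the deterministic, randomized, and quantum $p$-parallel round complexities of $\LEAST(k)$ are all
\[
\Theta\left(\frac{k}{\log p}\cdot\log\frac{2k}{\log p}\right).
\]
\end{theorem}

Substituting a polynomial for $p$ in Theorems~\ref{thm:main} and~\ref{thm:least} separates the two problems.

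\begin{corollary}
For every constant $C>1$, with $\lceil k^C\rceil$ queries per round, $\TARSKI(2,k)$ takes $\Theta(k/\log k)$ rounds and $\LEAST(k)$ takes $\Theta(k)$ rounds.
\end{corollary}

One can also fix the number of rounds and ask for the number of queries.

\begin{corollary}\label{cor:rounds}
There is a constant $c>0$ such that for $1\le r\le ck/\log k$, the worst-case number of queries needed to solve $\TARSKI(2,k)$ in at most $r$ rounds is $2^{\Theta(k/r)}$.
\end{corollary}

For deterministic and randomized algorithms, Theorem~\ref{thm:main} extends to grids of constant side length (Proposition~\ref{prop:grid}). Some lower restriction on $p$ is necessary in that theorem, since deterministic algorithms with $p\le\log k-1$ need more than $k/4$ rounds (Proposition~\ref{prop:small}).

Our lower bounds use two families of functions. The first is a variant of the family in \cite{BPR24} that corrects a whole block at a time.

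\begin{definition}[Block functions]\label{def:block}
Let $b$ be even with $2\le b\le k$, and let $m=\lfloor k/b\rfloor$. Split the first $mb$ coordinates of $v\in\{0,1\}^k$ into blocks $v^{(1)},\ldots,v^{(m)}\in\{0,1\}^b$. Let $M_b$ be the set of strings in $\{0,1\}^b$ of Hamming weight $b/2$.

For $a=(a^{(1)},\ldots,a^{(m)})\in M_b^m$, the vector $f^a(v)$ is zero on the last $k-mb$ coordinates. If $v^{(j)}=a^{(j)}$ for all $j$, then the blocks of $f^a(v)$ are those of $a$. Otherwise, for the first $j$ with $v^{(j)}\ne a^{(j)}$, they are
\[
\begin{cases}
(a^{(1)},\ldots,a^{(j)},1^b,\ldots,1^b) & \text{if } |v^{(j)}|>b/2,\\
(a^{(1)},\ldots,a^{(j)},0^b,\ldots,0^b) & \text{if } |v^{(j)}|\le b/2.
\end{cases}
\]
\end{definition}

\begin{definition}[Guarded path functions]\label{def:guard}
Let $d,J$ be positive integers with $T:=Jd\le k/4$, and let $\pi$ be an ordering of $[k]$. Let $S_t$ be the set of the first $t$ entries of $\pi$, and let $E_j$ be the set of its last $jd$ entries. Call $v\subseteq[k]$ \emph{tame} if
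\[
|v|\le jd\quad\text{and}\quad v\cap E_j=\emptyset\qquad\text{for some } j\in[J].
\]
Let $\mu(v)$ be the largest $t\in\{0,\ldots,T-1\}$ with $S_t\subseteq v$, and define
\[
f^\pi(v)=\begin{cases}S_{\mu(v)+1}&\text{if $v$ is tame,}\\ [k]&\text{otherwise.}\end{cases}
\]
\end{definition}

To skip ahead on the path $S_0,S_1,\ldots$, a query has to contain the next several entries of $\pi$. A query with few guesses is unlikely to do so. A query with many guesses is likely to meet a guard set $E_j$ that the algorithm has not yet learned, and then it receives the useless answer $[k]$.

\subsection{Related Work}

\paragraph{Tarski fixed points.}
For fixed $k$, the $O(\log^k n)$-query algorithm of \cite{DQY11} was improved in \cite{FPS22,CL22,CLY26}. Lower bounds of $\Omega(\log^2n)$ and $\Omega(k\log^2n/\log k)$ appear in \cite{EPRY20} and \cite{BPR25}. Recently, \cite{CGLRY26} showed that the query complexity is $(\log n)^{\Theta(\log k)}$ for fixed $k$, \cite{Zol26} improved the deterministic lower bound, and \cite{CGLY26} gave a $(\log n)^{O(\log^2k)}$-time algorithm. These advances concern long sides. Once all sides have length at most two, the algorithm of \cite{CGLY26} switches to path-following. To our knowledge, no algorithm for the hypercube with polynomially many queries and $o(k)$ rounds was known.

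The closest lower bounds to ours are that of \cite{BPR24} and the $\Omega(k\log n)$ quantum query lower bound of Li, Ma, Yang, and Zhao \cite{LMYZ26}. The functions in \cite{LMYZ26} project a query onto a hidden path and then take one step, as $f^\pi$ does on tame sets. Hiding information on an antichain, as $f^a$ does, is a known device (see, e.g., \cite{BFHS26}). On a long line, the least fixed point is already harder than an arbitrary one for sequential algorithms \cite{EPRY20}. On the hypercube there is no such sequential gap.

Our algorithm reasons about all monotone functions consistent with the answers so far, a viewpoint used in \cite{CLY23,CGLRY26}. The vertices $u$ and $w$ in Lemma~\ref{lem:halve} are the extreme certified prefixed and postfixed points considered in \cite{CGLRY26}. Our contribution is the notion of a separator and the merging step. The queries in that step form a universal set in the sense of Kleitman and Spencer \cite{KS73}. The use of two precision parameters is reminiscent of Parys's algorithm for parity games \cite{Par19}.

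\paragraph{Search in rounds.}
Br\^anzei and Li \cite{BL22} studied local search and Brouwer fixed points in rounds, on grids of constant dimension. Round lower bounds in which a random instance is revealed layer by layer go back to Karp, Upfal, and Wigderson \cite{KUW88} and Nemirovski \cite{Nem94}. The former also use a random partition with increasing size thresholds. For submodular minimization on $k$ elements with polynomially many queries, \cite{CGJS22} proved a lower bound of $\Omega(k/\log k)$ rounds. Our Proposition~\ref{prop:lb} is an argument of this standard type.

\paragraph{Parallel quantum queries.}
We use the model of \cite{JMW17}. Lemma~\ref{lem:hybrid} is the hybrid argument of \cite{BBBV97}, applied one layer at a time as in \cite{GKNS21}. We include its proof for completeness.

\section{Properties of the two families of functions}

We first check that the functions are valid inputs and locate their solutions.

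\begin{lemma}\label{lem:block}
Each block function $f^a$ is monotone. Its only fixed point is $a$, padded with $k-mb$ zeros.
\end{lemma}
\begin{proof}
Let $u\le v$. If both agree with $a$ on all blocks, then $f^a(u)=f^a(v)$. Otherwise let $j$ be the first block on which at least one of them differs from $a$. Both $f^a(u)$ and $f^a(v)$ begin with $a^{(1)},\ldots,a^{(j)}$.
\begin{description}
\item[Case 1: $|v^{(j)}|>b/2$.] All later blocks of $f^a(v)$ are $1^b$, so $f^a(u)\le f^a(v)$.
\item[Case 2: $|v^{(j)}|\le b/2$.] Then $|u^{(j)}|\le b/2$. Also $u^{(j)}\ne a^{(j)}$, since otherwise $v^{(j)}\ge a^{(j)}$ would force $v^{(j)}=a^{(j)}$ as well. Hence all later blocks of $f^a(u)$ are $0^b$, so $f^a(u)\le f^a(v)$.
\end{description}
The padded vector $a$ is fixed. Any other vertex has a first wrong block or a nonzero padding coordinate, which $f^a$ changes.
\end{proof}

\begin{lemma}\label{lem:guard}
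Each guarded path function $f^\pi$ is monotone. Its least fixed point is $S_T$.
\end{lemma}
\begin{proof}
Let $u\subseteq v$. If $v$ is not tame, then $f^\pi(u)\subseteq[k]=f^\pi(v)$. If $v$ is tame, then so is $u$, and $\mu(u)\le\mu(v)$ gives $f^\pi(u)\subseteq f^\pi(v)$.

The sets $S_0,\ldots,S_T$ are tame, as witnessed by $j=J$. Thus $f^\pi(S_t)=S_{t+1}$ for $t<T$ and $f^\pi(S_T)=S_T$. By monotonicity and induction on $t$, every fixed point contains $S_t$ for all $t\le T$.
\end{proof}

\section{Lower bounds}

The next lemma treats the three models together. The variable $K_r$ represents information given to the algorithm by the end of round $r$, and $h_r$ is an imitation of the oracle built from that information. The function $h_r$ need not be monotone.

\begin{lemma}\label{lem:hybrid}
Let $f$ be a random input that always has exactly one correct output $x(f)$. Let $K_0,\ldots,K_R$ be random variables such that $K_r$ determines both $K_{r-1}$ and a function $h_r:\{0,1\}^k\to\{0,1\}^k$, for each $r\in[R]$. Suppose that $64pR^2\eta\le1$ and that for every vertex $v$:
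\begin{enumerate}[(i)]
\item $\Pr[f(v)\ne h_r(v)\mid K_{r-1}]\le\eta$ for all $r\in[R]$ and all values of $K_{r-1}$;
\item $\Pr[x(f)=v\mid K_R]\le1/16$ for all values of $K_R$.
\end{enumerate}
Then the deterministic, randomized, and quantum $p$-parallel round complexities are at least $(R+1)/2$.
\end{lemma}
\begin{proof}
Consider an $R$-round quantum algorithm with input-independent unitaries $U_0,\ldots,U_R$. Define its true and imitated states by
\[
\psi_0=\phi_0=U_0|0\rangle,\qquad \psi_r=U_rO_f^{\otimes p}\psi_{r-1},\qquad \phi_r=U_rO_{h_r}^{\otimes p}\phi_{r-1}.
\]
Note that $K_r$ determines $\phi_r$. Let $\Pi_r$ project onto the basis states in which some query register holds a vertex $v$ with $f(v)\ne h_r(v)$. The two oracles agree on all other basis states, so
\begin{equation}\label{eq:hybrid}
\|\psi_r-\phi_r\|\le\|\psi_{r-1}-\phi_{r-1}\|+2\|\Pi_r\phi_{r-1}\|.
\end{equation}
Conditioning on $K_{r-1}$ fixes $\phi_{r-1}$. Hence (i) and a union bound over the $p$ registers give $\mathbb E\|\Pi_r\phi_{r-1}\|^2\le p\eta$. Similarly, if $\Pi$ projects onto the output $x(f)$, then (ii) gives $\mathbb E\|\Pi\phi_R\|^2\le1/16$. By \eqref{eq:hybrid} and Minkowski's inequality,
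\[
\sqrt{\mathbb E\|\Pi\psi_R\|^2}\le\frac14+2R\sqrt{p\eta}\le\frac12.
\]
Thus every $R$-round quantum algorithm succeeds on the random input with probability at most $1/4$. This includes deterministic algorithms and, by fixing the coins, randomized algorithms cut off after $R$ rounds. An algorithm with success probability $9/10$ must therefore use at least $R+1$ rounds with probability at least $9/10-1/4>1/2$.
\end{proof}

\subsection{Lower bound for finding any fixed point}

\begin{proposition}\label{prop:lb}
For $p\ge k$, the deterministic, randomized, and quantum $p$-parallel round complexities of $\TARSKI(2,k)$ are $\Omega(k/\log p)$, even on functions with a unique fixed point.
\end{proposition}
\begin{proof}
Let $b=2\lceil\log(64p^3)\rceil=O(\log p)$, so that $|M_b|\ge2^{b/2}\ge64p^3$. If $b>k$, the claim is only $\Omega(1)$. This holds because the value of a random constant function cannot be guessed with probability above $1/2$ without a query.

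Otherwise draw $a$ uniformly from $M_b^m$ and let $f=f^a$. Set $R=m-1$ and $K_r=(a^{(1)},\ldots,a^{(r)})$. If $v$ differs from $a$ on one of the first $r$ blocks, then $K_r$ determines $f^a(v)$, and we let $h_r(v)=f^a(v)$. For all other $v$ let $h_r(v)=0^k$.

The event $f^a(v)\ne h_r(v)$ requires $v^{(r)}=a^{(r)}$. Given $K_{r-1}$, this has probability $\eta=1/|M_b|$, and $64pR^2\eta\le1$ since $R\le k\le p$. Given $K_R$, the block $a^{(m)}$ is still uniform, so (ii) holds. Lemmas~\ref{lem:block} and~\ref{lem:hybrid} give a lower bound of $m/2\ge k/(4b)$.
\end{proof}

When $p$ is very small, an adversary can use blocks of size two.

\begin{proposition}\label{prop:small}
For $1\le p\le\log k-1$, every deterministic $p$-parallel algorithm for $\TARSKI(2,k)$ needs more than $k/4$ rounds.
\end{proposition}
\begin{proof}
We build a block function with $b=2$, up to a permutation of the coordinates. If $k$ is odd, set one coordinate aside as padding. In round $r\le k/4$, more than $k/2\ge2^p$ coordinates are unassigned. By the pigeonhole principle, two of them are equal to each other in every query of the round. Make these two the $r$-th block and set $a^{(r)}=(1,0)$.

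No query of the round agrees with $a^{(r)}$, so the answers do not depend on how later blocks are chosen. Since $k\ge4$, some block is still unassigned after $\lfloor k/4\rfloor$ rounds. Its two possible values give functions with the same answers and different unique fixed points.
\end{proof}

\subsection{Lower bound for finding the least fixed point}

\begin{proposition}\label{prop:leastlb}
For $k\le p\le2^k$, the deterministic, randomized, and quantum $p$-parallel round complexities of $\LEAST(k)$ are $\Omega\bigl(\frac{k}{\log p}\log\frac{2k}{\log p}\bigr)$.
\end{proposition}
\begin{proof}
Write $\lambda=\log p$ and $\rho=k/\lambda\ge1$. If $\rho<12^4$, the claim follows from Proposition~\ref{prop:lb}, because a unique fixed point is the least one. Assume $\rho\ge12^4$, and set
\[
d=\bigl\lceil2\sqrt{k\lambda}\bigr\rceil,\qquad J=\Bigl\lfloor\frac{k}{4d}\Bigr\rfloor,\qquad T=Jd,\qquad s=\Bigl\lceil\frac{16\lambda}{\log\rho}\Bigr\rceil,\qquad R=\Bigl\lfloor\frac{T}{2s}\Bigr\rfloor.
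\]
Then $d\le3k/\sqrt\rho$, so $J\ge12$ and $k/8\le T\le k/4$. Since $\lambda\ge\log k\ge\log\rho$, we also have $s\le17\lambda/\log\rho$.

Let $f=f^\pi$ for a uniformly random $\pi$. For $0\le r\le R$, put $t_r=rs$ and $j_r=\lceil t_r/d\rceil+1$. These satisfy
\begin{equation}\label{eq:params}
t_r\le T/2,\qquad j_r\le J-1,\qquad t_r+d\le j_rd\le t_r+2d.
\end{equation}
Let $K_r$ consist of the first $t_r$ and the last $j_rd$ entries of $\pi$. Given $K_r$, the other entries are a uniformly random ordering of a known set $W_r$, and $|W_r|\ge k/2$. For $r\in[R]$, define
\[
h_r(v)=\begin{cases}S_{\min\{\mu(v)+1,\;t_r\}}&\text{if $|v|\le j_{r-1}d$ and $v$ is tame,}\\ [k]&\text{otherwise.}\end{cases}
\]
The sets $E_j$ increase with $j$. So if $|v|\le jd$ and an index larger than $j$ witnesses that $v$ is tame, then $j$ is a witness too. It follows that $K_{r-1}$ determines which case of the definition applies. The value in the first case depends only on the first $t_r$ entries of $\pi$. Hence $K_r$ determines $h_r$.

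We verify condition (i) of Lemma~\ref{lem:hybrid} with $\eta=p^{-4}$. Fix $v$ and a value of $K_{r-1}$, and abbreviate $t=t_{r-1}$, $j=j_{r-1}$, and $W=W_{r-1}$.
\begin{description}
\item[Case 1: $|v|>jd$.] A disagreement requires $v$ to be tame. The witness must exceed $j$, so $v\cap E_{j+1}=\emptyset$. This is impossible if $v$ meets $E_j$. Otherwise $|v\cap W|\ge|v|-t>d$ by \eqref{eq:params}. The set $E_{j+1}\setminus E_j$ is a uniformly random $d$-subset of $W$, so it avoids $v$ with probability at most
\[
(1-d/k)^d\le e^{-d^2/k}\le e^{-4\lambda}\le p^{-4}.
\]
\item[Case 2: $|v|\le jd$.] A disagreement requires $\mu(v)\ge t_r$, and thus $S_{t+s}\subseteq v$. This is impossible unless $S_t\subseteq v$, in which case $|v\cap W|\le jd-t\le2d$ by \eqref{eq:params}. The $s$ entries of $\pi$ after the first $t$ then all lie in $v$ with probability at most
\[
\left(\frac{2d}{|W|}\right)^s\le\left(\frac{12}{\sqrt\rho}\right)^s\le\rho^{-s/4}\le p^{-4}.
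\]
\end{description}
Since $R\le k\le p$ and $p\ge12^4$, we have $64pR^2\eta\le1$.

For condition (ii), the correct output is $S_T$ by Lemma~\ref{lem:guard}. Given $K_R$, the set $S_T\setminus S_{t_R}$ is a uniformly random subset of $W_R$ of size $T-t_R$, and $1\le T-t_R<|W_R|$. Each value of $S_T$ therefore has probability at most $1/|W_R|\le2/k\le1/16$.

Lemma~\ref{lem:hybrid} now gives a lower bound of
\[
\frac{R+1}{2}\ge\frac{T}{4s}\ge\frac{k\log\rho}{544\,\lambda}=\Omega\left(\frac k\lambda\log(2\rho)\right).\qedhere
\]
\end{proof}

\section{Upper bounds}

Both algorithms are described using paths that change one element at a time.

\begin{definition}[Ascents and descents]
Let $g$ be a monotone function on the subsets of $[k]$. A sequence $c_1,\ldots,c_t$ of distinct elements of $[k]$ is
\begin{itemize}
\item an \emph{ascent} of $g$ if $c_r\in g(\{c_1,\ldots,c_{r-1}\})$ for all $r\in[t]$;
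\item a \emph{descent} of $g$ if $c_r\notin g([k]\setminus\{c_1,\ldots,c_{r-1}\})$ for all $r\in[t]$.
\end{itemize}
An ascent or descent is \emph{maximal} if no element can be appended to it.
\end{definition}

Prefixes of ascents are ascents, and prefixes of descents are descents.

\subsection{Upper bound for finding any fixed point}

At any point of an execution on $f$, call a function \emph{consistent} if it is monotone and agrees with $f$ on all vertices queried so far.

\begin{definition}[Separator]
A set $z\subseteq[k]$ is an \emph{$(i,j)$-separator} if, for every consistent function $g$, the set $z$ contains every ascent of $g$ of length at most $i$ and is disjoint from every descent of $g$ of length at most $j$.
\end{definition}

Further queries only shrink the set of consistent functions, so a separator remains a separator. Even before the first query, $\emptyset$ is a $(0,j)$-separator and $[k]$ is an $(i,0)$-separator, for all $i$ and $j$.

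Fix an integer $s\ge1$. We need the following standard bound on universal sets.

\begin{lemma}\label{lem:universal}
Every nonempty finite set $D$ has a family $\mathcal Q_D$ of at most $4^s|D|$ subsets with the following property. For all disjoint $A,B\subseteq D$ with $|A|,|B|\le s-1$, some member of $\mathcal Q_D$ contains $A$ and is disjoint from $B$.
\end{lemma}
\begin{proof}
Draw $4^s|D|$ subsets of $D$ independently and uniformly. Each works for a given pair $(A,B)$ with probability at least $4^{1-s}$, so all of them fail with probability at most $e^{-4|D|}$. There are at most $3^{|D|}<e^{4|D|}$ pairs.
\end{proof}

The merging step is the core of the algorithm.

\begin{lemma}\label{lem:merge}
Let $x\subseteq y$, where $x$ is an $(i,j+s)$-separator and $y$ is an $(i+s,j)$-separator. After one round of at most $4^s|y\setminus x|$ queries, one can compute an $(i+s,j+s)$-separator $z$ with $x\subseteq z\subseteq y$.
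\end{lemma}
\begin{proof}
Let $D=y\setminus x$. If $D$ is empty, then $z=x=y$ works. Otherwise query every vertex in $Q=\{x\cup q\mid q\in\mathcal Q_D\}$. Call a sequence $c_1,\ldots,c_t$ of at most $s$ distinct elements of $D$
\begin{itemize}
\item \emph{rising} if for each $r\in[t]$, we have $c_r\in f(v)$ for every $v\in Q$ that contains $\{c_1,\ldots,c_{r-1}\}$;
\item \emph{falling} if for each $r\in[t]$, we have $c_r\notin f(v)$ for every $v\in Q$ disjoint from $\{c_1,\ldots,c_{r-1}\}$.
\end{itemize}
Let $z$ consist of $x$ together with all elements of all rising sequences. Then $z$ is determined by the answers, and $x\subseteq z\subseteq y$.

We first show that a rising sequence $(c_r)$ and a falling sequence $(c'_{r})$ never share an element. If they do, choose $r,r'$ with $c_r=c'_{r'}$ and $r+r'$ minimal. The sets $A=\{c_1,\ldots,c_{r-1}\}$ and $B=\{c'_1,\ldots,c'_{r'-1}\}$ are disjoint by minimality, and each has at most $s-1$ elements. By Lemma~\ref{lem:universal}, some $v\in Q$ contains $A$ and is disjoint from $B$. Then $c_r\in f(v)$ and $c'_{r'}\notin f(v)$, a contradiction. Thus $z$ contains every rising sequence and is disjoint from every falling sequence.

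Now let $g$ be any function that is consistent after this round.

\emph{Ascents.} Take an ascent of $g$ of length at most $i+s$. It lies in $y$, and its elements in positions at most $i$ lie in $x$. Hence its subsequence $c_1,\ldots,c_t$ of elements of $D$ has $t\le s$, and all its other elements are in $x$. Let $P$ be the set of all elements that precede $c_r$ in the ascent. If $v\in Q$ contains $c_1,\ldots,c_{r-1}$, then $P\subseteq v$, because $x\subseteq v$. Therefore
\[
c_r\in g(P)\subseteq g(v)=f(v).
\]
So the subsequence is rising, and the whole ascent lies in $z$.

\emph{Descents.} Take a descent of $g$ of length at most $j+s$. It is disjoint from $x$, and its elements in positions at most $j$ are outside $y$. Hence its subsequence $c_1,\ldots,c_t$ of elements of $D$ has $t\le s$, and all its other elements are outside $y$. Let $P$ be the set of all elements that precede $c_r$ in the descent. If $v\in Q$ is disjoint from $\{c_1,\ldots,c_{r-1}\}$, then $v\subseteq[k]\setminus P$, because $v\subseteq y$. Therefore
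\[
f(v)=g(v)\subseteq g([k]\setminus P),
\]
and the last set does not contain $c_r$. So the subsequence is falling, and the whole descent is disjoint from $z$.
\end{proof}

A single merge may cost $4^sk$ queries. We next arrange the merges so that all those in one round together cost no more than this. The schedule is shown in Figure~\ref{fig:table}.

\begin{figure}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|cccc}
 & $i=0$ & $i=1$ & $i=2$ & $i=3$\\ \hline
$j=0$ & & $[k]$ & $[k]$ & $[k]$\\
$j=1$ & $\emptyset$ & round 1 & round 2 & round 3\\
$j=2$ & $\emptyset$ & round 2 & round 3 & round 4\\
$j=3$ & $\emptyset$ & round 3 & round 4 & round 5
\end{tabular}
\caption{The round in which each separator $z^{i,j}$ is computed, for $N=3$. Each computed entry contains its left neighbor and is contained in its upper neighbor.}
\label{fig:table}
\end{figure}

\begin{lemma}\label{lem:table}
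For every integer $N\ge1$, an $(Ns,Ns)$-separator can be computed in $2N-1$ rounds with at most $4^sk$ queries per round.
\end{lemma}
\begin{proof}
Set $z^{0,j}=\emptyset$ and $z^{i,0}=[k]$ for $i,j\in[N]$. In round $r$ we handle all pairs $(i,j)\in[N]^2$ with $i+j=r+1$. For each of them we apply Lemma~\ref{lem:merge} to $x=z^{i-1,j}$ and $y=z^{i,j-1}$, and obtain an $(is,js)$-separator $z^{i,j}$ with
\begin{equation}\label{eq:interlace}
z^{i-1,j}\subseteq z^{i,j}\subseteq z^{i,j-1}.
\end{equation}
The hypotheses of that lemma hold by induction on $r$. Indeed, $x$ is an $((i-1)s,js)$-separator and $y$ is an $(is,(j-1)s)$-separator. The inclusion $x\subseteq y$ is immediate if $i=1$ or $j=1$. Otherwise, \eqref{eq:interlace} for the pairs $(i-1,j)$ and $(i,j-1)$ gives $x\subseteq z^{i-1,j-1}\subseteq y$.

Within a round, the set $y$ used for $(i,j)$ is the set $x$ used for the next pair $(i+1,j-1)$. The sets used in the round thus form a chain, and the differences $y\setminus x$ are pairwise disjoint. Their sizes sum to at most $k$, which gives the query bound.
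\end{proof}

When $f$ has several fixed points, even a $(k,k)$-separator need not be one of them. However, the answers that certify a separator also certify a smaller instance.

\begin{lemma}\label{lem:halve}
Suppose $z$ is a $(t,t)$-separator for an integer $t>k/2$. Without further queries, one can compute a subcube of dimension at most $k/2$ that $f$ maps into itself.
\end{lemma}
\begin{proof}
Let $H$ be the set of vertices queried so far, and define
\[
g^+(v)=\bigcap_{q\in H,\ q\supseteq v}f(q),\qquad g^-(v)=\bigcup_{q\in H,\ q\subseteq v}f(q),
\]
where an empty intersection is $[k]$. These functions are monotone and known to the algorithm. Since $f$ is monotone, $g^-(v)\subseteq f(v)\subseteq g^+(v)$ for all $v$, with equality on $H$. In particular, both are consistent.
\begin{description}
\item[Case 1: $|z|\le k/2$.] Let $u$ be the set of elements of a maximal ascent of $g^+$. Maximality gives $f(u)\subseteq g^+(u)\subseteq u$, so $f$ maps $\{v\mid v\subseteq u\}$ into itself. The ascent has length less than $t$, since otherwise $z$ would contain its first $t>k/2$ elements. Hence $u\subseteq z$, and the subcube has dimension $|u|\le k/2$.
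\item[Case 2: $|z|>k/2$.] Let $w$ be the complement of the set of elements of a maximal descent of $g^-$. Maximality gives $w\subseteq g^-(w)\subseteq f(w)$, so $f$ maps $\{v\mid v\supseteq w\}$ into itself. The descent has length less than $t$, since otherwise $z$ would omit $t>k/2$ elements. Hence $z\subseteq w$, and the subcube has dimension $k-|w|<k/2$.\qedhere
\end{description}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
The algorithm maintains a subcube that $f$ maps into itself, starting from the whole hypercube. Let $m$ be its current dimension. While $m>2s$, treat the restriction of $f$ as a new instance of $\TARSKI(2,m)$ and apply Lemma~\ref{lem:table} with $N=\lfloor m/(2s)\rfloor+1$. This takes
\[
2N-1\le\frac ms+1\le\frac{3m}{2s}
\]
rounds of at most $4^sm$ queries. Since $Ns>m/2$, Lemma~\ref{lem:halve} then reduces the dimension to at most $m/2$. The dimensions of these phases sum to at most $2k$, so together they take at most $3k/s$ rounds.

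Once $m\le2s$, query all $2^m\le4^s$ vertices of the subcube in one round. One of them is a fixed point by Tarski's theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound is Proposition~\ref{prop:lb}. If $p<4k$, then $k^\eps<4$, so $k$ is bounded in terms of $\eps$ and path-following suffices. Otherwise apply Theorem~\ref{thm:alg} with
\[
s=\Bigl\lfloor\tfrac12\log\frac pk\Bigr\rfloor\ge\tfrac14\log\frac pk\ge\frac{\eps}{4(1+\eps)}\log p.
\]
Then $4^sk\le p$, and $3k/s+1=O(k/\log p)$ because $\log p\le k$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rounds}]
Let $c'$ be the constant in Proposition~\ref{prop:lb}, and set $c=c'/2$. An $r$-round algorithm with at most $q$ queries is $p$-parallel for $p=\max\{q,k\}$. Hence $\log p\ge c'k/r\ge2\log k$, which forces $q=p\ge2^{c'k/r}$.

Conversely, $2^k$ queries suffice for $r=1$. For $r\ge2$, Theorem~\ref{thm:alg} with $s=\lceil3k/(r-1)\rceil$ uses at most $r$ rounds and $rk4^s$ queries. This is $2^{O(k/r)}$ since $\log k\le ck/r$.
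\end{proof}

\subsection{Upper bound for finding the least fixed point}

\begin{proposition}\label{prop:leastub}
For $k\le p\le2^k$, a deterministic $p$-parallel algorithm solves $\LEAST(k)$ in at most $\frac{4k}{\log p}\log\frac{2k}{\log p}+1$ rounds.
\end{proposition}
\begin{proof}
Let $\ell$ be the set of elements of an ascent of $f$. Monotonicity gives $\ell\subseteq f(\ell)$, and induction along the ascent shows that every fixed point contains $\ell$. If the ascent is maximal, then also $f(\ell)\subseteq\ell$, so $\ell$ is the least fixed point.

Let $\gamma=\log(2k/\log p)\ge1$ and $\sigma=(\log p)/(4\gamma)$. Start from the empty ascent. In each round, query $\ell\cup A$ for all $A\subseteq[k]\setminus\ell$ with $|A|\le\sigma$. The answers let us either append $\lfloor\sigma\rfloor+1$ elements, or extend the ascent to one known to be maximal. Thus $k/\sigma+1$ rounds suffice. The number of queries in a round is at most
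\[
\sum_{0\le i\le\sigma}\binom ki\le\left(\frac{ek}{\sigma}\right)^{\sigma}=\bigl(2e\gamma\,2^{\gamma}\bigr)^{\sigma}\le2^{4\gamma\sigma}=p,
\]
where we used $2e\gamma\le8^\gamma$ for $\gamma\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:least}]
Combine Propositions~\ref{prop:leastlb} and~\ref{prop:leastub}.
\end{proof}

\subsection{Extension to the $k$-dimensional grid of side length $n$}

\begin{proposition}\label{prop:grid}
For all integers $n\ge2$ and $s\ge1$, a deterministic algorithm solves $\TARSKI(n,k)$ in at most $3nk/s+1$ rounds with at most $4^snk$ queries per round. For fixed $n\ge2$ and $\eps>0$, and $k^{1+\eps}\le p\le2^k$, the deterministic and randomized $p$-parallel round complexities of $\TARSKI(n,k)$ are $\Theta(k/\log p)$.
\end{proposition}
\begin{proof}
Encode a grid vertex $v$ as the set $\alpha(v)=\{(i,t)\in[k]\times[n-1]\mid t\le v_i\}$. Decode any $S\subseteq[k]\times[n-1]$ as the vertex $\beta(S)$ with $\beta(S)_i=|\{t\mid(i,t)\in S\}|$. Both maps are monotone and $\beta(\alpha(v))=v$. Hence $F=\alpha\circ f\circ\beta$ is an instance of $\TARSKI(2,k(n-1))$, and each query to $F$ costs one query to $f$. If $F(S)=S$, then $f(\beta(S))=\beta(S)$. The first claim now follows from Theorem~\ref{thm:alg}.

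For the second claim, the upper bound follows for large $k$ by taking $s=\lfloor\frac12\log\frac{p}{nk}\rfloor=\Omega(\log p)$. For the lower bound we use the clamping reduction of \cite{BPR24}. A monotone $f^*$ on the hypercube extends to the grid by $f(v)=f^*(\min\{v_1,1\},\ldots,\min\{v_k,1\})$. This function is monotone and has the same fixed points as $f^*$, and each query to it costs one query to $f^*$. So Proposition~\ref{prop:lb} applies.
\end{proof}

\section{Discussion}

We have not determined the tradeoff for $\TARSKI(2,k)$ in the whole range $p\le k^{1+o(1)}$. Deterministic algorithms need $\Omega(k)$ rounds when $p\le\log k-1$, and $o(k)$ rounds suffice when $p=\omega(k)$. Where does the transition occur? In particular, does every algorithm with $o(k)$ rounds make $k^{2-o(1)}$ queries in total?

Our bounds count rounds and queries only. A direct implementation of Lemma~\ref{lem:merge} enumerates $k^{O(s)}$ sequences, which takes quasipolynomial time when $s=\Theta(\log k)$. We leave open whether $O(k/\log k)$ rounds can be achieved in polynomial time.

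\end{document}
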